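# Dimension-Dependent Lower Bounds for Finding Second-Order Stationary Points when Linear Constraints Are Bent or Softened

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds on the number of gradient queries needed to find approximate second-order stationary points (SOSPs) when the constraint or regularizer is fully known. For hard linear constraints, the guarantee of the SNAP⁺ algorithm of Lu et al. depends on the dimension $d$ and the number of constraints $m$ only through $\min\{d,m\}$ and logarithms. We show that no such guarantee holds for one smooth convex constraint. At constant accuracy and with a quadratic objective, every randomized algorithm needs $\Omega(\sqrt d)$ queries in the worst case. Our constraint has bounded curvature, but its multiplier times the Lipschitz constant of its Hessian grows like $d^{1/4}$.

The result follows from an $\Omega(\min\{\Lambda^2,\sqrt d\})$ bound for a quadratic plus a known convex function with $\Lambda$-Lipschitz Hessian. That bound is tight up to logarithms for $\Lambda\le d^{1/4}$. When linear constraints are imposed through an augmented Lagrangian term, we show that $\widetilde\Omega(\min\{d,m\}^{1/3})$ queries are needed. All three bounds hold even if it suffices to come within a small constant distance of an SOSP. We claim no lower bound for hard linear constraints.

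## 1 Introduction

We study the non-convex problems

$$\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$

$$\operatorname*{minimize}_x\ F(x)\triangleq f(x)+h(x). \tag{2}$$

The smooth function $f:\mathbb R^d\to\mathbb R$ is accessed through its values and gradients, while the convex functions $g$ and $h$ are known in full. An important case of (2) is

$$h(x)=\tfrac12\|(Ax-b)_+\|^2,\qquad A\in\mathbb R^{m\times d}. \tag{3}$$

Write $b=b'-\mu$ with $b',\mu\ge0$. Then (3) is, up to a constant, the augmented Lagrangian term of the nonempty polyhedron $\{Ax\le b'\}$ with multiplier estimate $\mu$.

For first-order stationarity, the known part costs no queries. The projected and proximal gradient methods need $\mathcal O(\epsilon^{-2})$ gradients whatever $g$ and $h$ are. Lu, Razaviyayn, Yang, Huang and Hong [1] gave a second-order counterpart for hard linear constraints. Their condition, SOSP1, tests curvature only along the active constraints and is therefore easy to check. Their algorithm SNAP⁺ attains it with $\widetilde{\mathcal O}(\min\{d,m\}\epsilon^{-2.5})$ gradients. This bound involves neither the conditioning of the constraints nor the size of the multipliers. For one constraint it is polylogarithmic in $d$.

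How far does this guarantee extend? Its proof uses the fact that activating a linear constraint can only remove directions of negative curvature. A curved or softened constraint can stiffen one direction while releasing another. We show that this difference changes the complexity of the problem, although the second-order condition remains easy to check.

**Related work.** Without constraints, perturbed gradient descent finds SOSPs with polylogarithmic dependence on $d$ [2]. Its extensions to manifolds [3] and to nonsmooth functions [4] assume a Lipschitz Hessian for the pullbacks or for the Moreau envelope. This assumption restricts the known part of the problem as well as $f$.

A stronger condition than SOSP1 is NP-hard even to check [5], and finding an SOSP1 at exponentially small tolerance is PLS-complete [6]. Neither result concerns query counts at constant accuracy.

Three kinds of query lower bounds are close to ours.

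- Deterministic methods need $\Omega(d)$ queries to leave a saddle point [7]; see also [8]. Randomization removes the obstacle in [7]. For randomized eigenvector computation at constant eigengap, the tight bound is logarithmic in $d$ [9].
- When the whole objective is unknown, a hidden chain gives an $\Omega(\epsilon_H^{-3})$ bound for curvature tolerance $\epsilon_H$ [10, 11]. These constructions hide the non-quadratic part of the objective. We give that part to the algorithm.
- An $\Omega(\epsilon^{-2})$ bound for first-order points holds with a quadratic objective and a known polytope [12]. It does not grow with $d$.

**Contributions of this work.** All our bounds hold for randomized algorithms at a small absolute accuracy, with bounded Lipschitz constants for $f$ and a bounded initial gap.

1) For (2) with quadratic $f$, we construct a convex $h$ with bounded, $\Lambda$-Lipschitz Hessian that forces $\Omega(\min\{\Lambda^2,\sqrt d\})$ queries. For $\Lambda\le d^{1/4}$, this is matched up to logarithms by a method that treats $F$ as a black box.

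2) For (1), one convex constraint forces $\Omega(\sqrt d)$ queries, although strict complementarity holds. The constraint can be arbitrarily flat if the multiplier is correspondingly large.

3) For (3), an explicit sparse matrix $A$ forces $\widetilde\Omega(\min\{d,m\}^{1/3})$ queries. Thus a power of the factor in the SNAP⁺ bound is necessary for the softened problem.

We know of no earlier polynomial-in-$d$ lower bound for randomized algorithms under this weak second-order condition, at constant accuracy, when the unknown part is uniformly smooth.

**Notation.** Norms are Euclidean or spectral, and $(\cdot)_+$ is the entrywise positive part. The $i$th row of $A$ is $A_i$. The submatrix of $\Phi$ with columns indexed by $\mathcal I$ is $\Phi_{\mathcal I}$. A tilde hides logarithmic factors.

## 2 Preliminaries

**Assumption 1.** The gradient and the Hessian of $f$ are $1$-Lipschitz. The origin is feasible, and its objective value exceeds the optimal value by at most $1$.

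For a curved constraint, the Hessian of the Lagrangian replaces that of $f$.

**Definition 1.** A feasible $x$ is an *$\epsilon$-SOSP of (1)* if some $\mu\ge0$ satisfies

$$\|\nabla f(x)+\mu\nabla g(x)\|\le\epsilon,\qquad v^\top\big(\nabla^2f(x)+\mu\nabla^2g(x)\big)v\ge-\epsilon\|v\|^2\quad\forall v\perp\nabla g(x).$$

We do not require complementarity, which only strengthens a lower bound. If $g$ is affine, every $(\epsilon,\epsilon)$-SOSP1 of [1], with unit test vectors, satisfies Definition 1.

**Definition 2.** A point $x$ is an *$\epsilon$-SOSP of (2)* if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\epsilon I$. For (3), we set
$$\nabla^2h(x)=\sum_{i:\,A_ix\ge b_i}A_i^\top A_i.$$

This convention selects the largest generalized Hessian (compare [13]), so every local minimizer qualifies.

An algorithm knows $g$ or $h$, may use randomness, and has unlimited computing power. A query at any point, feasible or not, returns $f$ and $\nabla f$ there.

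**Definition 3.** An algorithm *$\epsilon$-solves* a class of instances with $r$ queries if, on each instance, it makes at most $r$ queries and with probability at least $1/2$ outputs a point within distance $\epsilon$ of an $\epsilon$-SOSP.

## 3 Lower Bounds for Bent and Softened Constraints

Below, $\epsilon_0,c_0,C_0$ are positive absolute constants, which we have not optimized. The proofs are in Appendix C.

**Theorem 1** (Known convex term). *Let $\min\{\Lambda^2,\sqrt d\}\ge C_0$. There is a $C^\infty$ function $h$ with $0\preceq\nabla^2h\preceq I$ and $\Lambda$-Lipschitz Hessian such that $\epsilon_0$-solving (2), over all quadratic $f$ satisfying Assumption 1, takes at least*

$$c_0\min\{\Lambda^2,\sqrt d\}$$

*queries. Conversely, $\mathcal O(\Lambda^2\log^4(d\Lambda))$ queries suffice for every $h$ with these bounds and every $f$ satisfying Assumption 1.*

**Corollary 1** (One curved constraint). *Let $d\ge C_0$ and $\gamma\ge1$. There is a convex $C^\infty$ function $g$ with $\|\nabla g\|\ge1$, $\|\nabla^2g\|\le1/\gamma$ and $(d^{1/4}/\gamma)$-Lipschitz Hessian such that $\epsilon_0$-solving (1) takes at least $c_0\sqrt d$ queries. This holds over quadratic $f$ that satisfy Assumption 1, have $\|\nabla f(0)\|=\gamma$, and have multiplier $\gamma$ at every KKT point.*

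**Theorem 2** (Softened linear constraints). *Let $N=\min\{d,m\}\ge C_0$. There are explicit $A$ and $b$, with $\|A\|\le1$ and at most two nonzeros in each row of $A$, such that $\epsilon_0$-solving (2)–(3), over all $f$ satisfying Assumption 1, takes at least $c_0(N/\log^2N)^{1/3}$ queries.*

*Remark 1.* In the instances of Theorem 1 the origin is exactly stationary, so the whole cost is due to the second-order condition. A given candidate can be tested, up to a factor of two in the tolerance, with $\mathcal O(\log d)$ queries by the randomized Lanczos method [14]. Finding an SOSP therefore takes exponentially more queries than checking one.

*Remark 2.* The random linear perturbation of [1] does not help. If its coefficient vector has norm at most $\epsilon_0/2$, every $(\epsilon_0/2)$-SOSP of the perturbed problem is an $\epsilon_0$-SOSP of the original one.

*Remark 3.* Replace $F$ by $\Delta F(x\sqrt{\ell/\Delta})$ with $\ell=\epsilon_H/\epsilon_0$. Theorem 1 then gives $\Omega(\min\{\Delta\Lambda^2/\epsilon_H^3,\sqrt d\})$ for gap $\Delta$, gradient Lipschitz constant $L_1$ and tolerances $(\epsilon_G,\epsilon_H)$. This requires $\epsilon_H\le\epsilon_0L_1$ and $\epsilon_G^2\le\epsilon_0\epsilon_H\Delta$, and the minimum must exceed an absolute constant. The term $\Delta L_2^2/\epsilon_H^3$ of [1, Theorem 1] thus reappears with the Hessian Lipschitz constant of the known part.

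## 4 The Hard Instances

### 4.1 Instance Description

The known part of an instance is a large collection of identical two-variable switches. The unknown quadratic links a few of them into a chain. Removing the negative curvature of one link exposes that of the next, and a Gaussian matrix hides the links not yet reached.

Forcing sequential discovery is a classical idea [15, 16]. Our analysis of spikes hidden in Gaussian noise builds on [9], and we use restricted isometries as in [17].

Fix

$$\lambda=\tfrac1{100},\qquad\kappa=\frac{\lambda^2}8,\qquad K=\frac{54}\kappa,\qquad J=\lceil K/\delta\rceil,\qquad\tau=\frac\delta{5JK}.$$

Here $\delta\in(0,1/20)$ is an absolute constant small enough for Lemmas 3 and 4.

**The switch.** Let $\sigma$ be even, with $\sigma(0)=\sigma'(0)=0$ and $0\le\sigma''\le1$. We require $\sigma''=0$ on $(-1,1)$ and $\sigma''=1$ outside $[-2,2]$. We use either a fixed $C^\infty$ function of this kind or the *hinge* $\sigma(t)=\frac12(|t|-1)_+^2$. For the hinge, each occurrence of $\sigma''(\pm1)$ may be read as $0$ or as $1$. Define

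$$\psi(\alpha,\beta)=K\sigma(\beta)-\frac KJ\sum_{\ell=1}^J\tau^2\sigma\Big(\frac\alpha\tau+5\ell\beta\Big).$$

**Lemma 1.**

*(a) $\psi$ vanishes on the open disc of radius $\tau/2$, and $\|\nabla^2\psi\|\le3K$.*

*(b) If $|\beta|<1$, then $\psi_{\beta\beta}\le0$. If $|\beta|\ge1$, then $\psi_{\alpha\alpha}\le-K+\delta$.*

*(c) $\alpha\psi_\alpha+\beta\psi_\beta\ge-K\alpha^2-2\delta(\alpha^2+\beta^2)+K(\beta^2/2-2)_+$.*

By (b), the switch cannot add curvature along $\beta$ without removing curvature along $\alpha$.

**The chain.** Let $\Phi\in\mathbb R^{n\times M}$ be a known matrix with columns $\phi_i$. The hidden data are independent random *keys* $\xi_0,\dots,\xi_T\in\{0,\pm k^{-1/2}\}^M$ and an independent matrix $W\in\mathbb R^{n\times n}$ with i.i.d. $\mathcal N(0,1/n)$ entries. Let $S_j$ be the support of $\xi_j$, and put

$$u_j=\Phi\xi_j,\qquad\Theta=\lambda\sum_{j=1}^Tu_ju_{j-1}^\top,\qquad R^2=\frac{96KkT}\kappa,\qquad s=\Big\lceil\frac{80R^2}{\tau^2}\Big\rceil.$$

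For $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, define

$$\begin{aligned}Q(x)&=\tfrac{K+1+\kappa}2\|y\|^2+\tfrac12\|z\|^2-z^\top(W+\Theta)y-2(u_0^\top z)^2,\\ \Psi(x)&=\textstyle\sum_{i=1}^M\psi(\phi_i^\top y,\phi_i^\top z),\\ G(x)&=Q(x)+\chi(\|x\|/R)\,\Psi(x)+R^2\omega(\|x\|/R).\end{aligned}$$

The function $\omega$ is smooth, nondecreasing and zero on $[0,1]$. It satisfies $\omega'(t)=C_3t$ for $t\ge2$, where $C_3$ is a large absolute constant. The cutoff $\chi$ is specified next. Only $Q$ depends on the hidden data.

**Two ensembles.** Against algorithms with $r$ queries we take $T=4r$. The absolute constant $c_1$ below is small. The integer constants $C_1$ and $C_2$ are large, and $C_2$ is chosen after $c_1$.

- *Dense ensemble.* Take $k=1$, $n=C_1T^2$ and $M=\lceil e^{3T}\rceil$, with $\Phi$ from Lemma 2. Each key is a uniformly random coordinate vector. The function $\sigma$ is smooth. The cutoff $\chi$ is smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\eta=40T/n$.
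- *Sparse ensemble.* Take $n\ge C_2T^3\log^2n$ with $n\ge2$, and $\Phi=I$, $k=\lfloor c_1n/T\rfloor$, $\rho=k/n$. Key entries are independent, equal to each of $\pm k^{-1/2}$ with probability $\rho/2$, and zero otherwise. The function $\sigma$ is the hinge and $\chi\equiv1$. Put $\eta=\rho/\log n$.

### 4.2 Theoretical Guarantees

Call an instance *regular* if both of the following hold.

- **(R1)** $\|W\|\le3$. For every $|\mathcal I|\le s$, the Gram matrix of $[\Phi_{\mathcal I},W\Phi_{\mathcal I}]$ is within $\delta$ of the identity in spectral norm.
- **(R2)** For every $j$, $\big||S_j|-k\big|\le\delta k$ and $\sum_{l\ne j}|S_l\cap S_j|\le\delta k$.

All $o(1)$ terms refer to $r\to\infty$.

**Lemma 2.** *A sparse instance is regular with probability $1-o(1)$. For large $r$, one can fix $\Phi$ so that the same holds in the dense ensemble, with the following additional property. For every orthogonal projector $P$ of rank at most $T$, at most a fraction $2e^{-2T}$ of the columns satisfy $\|P\phi_i\|^2>\eta/2$.*

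The next three statements concern regular instances. They are proved in Appendix A.

**Lemma 3.** *If $\|x\|\ge R$, then $x^\top\nabla G(x)\ge\kappa\|x\|^2/16$.*

**Lemma 4.** *Let $\|x\|<R$ and $\nabla^2G(x)\succeq-\delta I$. Then the set $E=\{i:|\phi_i^\top z|\ge1\}$ satisfies $|E\cap S_j|\ge k/2$ for every $j$.*

**Proposition 1.** *There is an absolute constant $\epsilon_1\in(0,\kappa/16)$ with the following property. Suppose that*
$$\|\nabla G(x)\|\le\epsilon_1R,\qquad\nabla^2G(x)\succeq-\epsilon_1I,\qquad\|(\hat y,\hat z)-x\|\le\epsilon_1R.$$
*Then $\widehat E=\{i:|\phi_i^\top\hat z|\ge1/2\}$ has at most $s$ elements, and*

$$|\widehat E\cap S_j|\ge k/4\quad\text{for some }j>T/2. \tag{4}$$

So any solution reveals part of a key from the second half of the chain. Appendix B shows that $r$ queries cannot do this.

**Proposition 2.** *In either ensemble, let an algorithm know $\Phi$ and $u_0$, make $r$ value and gradient queries to $Q$, and output a set $\widehat E$ of at most $s$ indices. Then (4) has probability $o(1)$, uniformly over algorithms.*

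## 5 Connection with Existing Work and Future Work

Table 1 compares the bounds at constant accuracy under Assumption 1.

**Table 1.** Gradient queries needed by randomized algorithms.

| Known part of the problem | Queries | Source |
|---|---|---|
| None | $\mathcal O(\log^4d)$ | [2] |
| $m$ hard linear constraints | $\widetilde{\mathcal O}(\min\{d,m\})$ | [1] |
| $m$ softened linear constraints | $\widetilde\Omega(\min\{d,m\}^{1/3})$ | Theorem 2 |
| One convex constraint of bounded curvature | $\Omega(\sqrt d)$ | Corollary 1 |
| Convex $h$ as in Theorem 1, $\Lambda\le d^{1/4}$ | $\widetilde\Theta(\Lambda^2)$ | Theorem 1 |

1) The exponents of $d$ may not be optimal. Our instances can be solved with $d+1$ queries by learning the quadratic, and closing this gap is open.

2) The function $h$ in Theorem 1, and hence $g$ in Corollary 1, is a sum of exponentially many terms. The function in Theorem 2 has a description of linear size.

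3) We do not cover relaxed conditions that average Hessians over a neighborhood [8], or that count every nearly active row of $A$.

## A Proofs Related to Stationary Points

### A.1 Proof of Lemma 1

(a) On the disc, every argument of $\sigma$ lies in $(-1,1)$. The Hessian of $\psi$ is $K\sigma''(\beta)e_2e_2^\top$ minus the average of the matrices $K\sigma''(\cdot)a_\ell a_\ell^\top$, where $a_\ell=(1,5\ell\tau)$. Since $5\ell\tau\le\delta/K$, its norm is at most $3K$.

(b) If $|\beta|<1$, the first term vanishes and the others are concave. If $|\beta|\ge1$, the numbers $\alpha/\tau+5\ell\beta$ are at least $5$ apart, so at most one lies in $[-2,2]$. Hence $\psi_{\alpha\alpha}\le-K+K/J$.

(c) We have $(t^2/2-2)_+\le|t|(|t|-2)_+\le t\sigma'(t)\le t^2$. Apply the lower bound to the first term of $\psi$ and the upper bound to the others. Then use $K(\alpha+5\ell\tau\beta)^2\le K\alpha^2+2\delta(\alpha^2+\beta^2)$. ∎

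### A.2 Consequences of Regularity

By (R1),

$$\sum_{i\in\mathcal I}(\phi_i^\top v)^2\le(1+\delta)\|v\|^2\qquad\text{for all }v\text{ and }|\mathcal I|\le s. \tag{5}$$

Let $\|x\|\le3R$, and call $i$ *live* if $\|(\phi_i^\top y,\phi_i^\top z)\|\ge\tau/2$. By (5), any set of at most $s$ live indices has size at most $72R^2/\tau^2<s$. So this number bounds the total number of live indices. All other terms of $\Psi$ vanish near $x$.

The set $S=\bigcup_jS_j$ has at most $3kT$ elements. In the rest of Appendix A, $\mathcal I$ is the union of $S$ and the live indices, so $|\mathcal I|\le s$.

Let $\Xi=[\xi_0,\dots,\xi_T]$. Gershgorin's theorem and (R2) give $\|\Xi\|^2\le1+2\delta$. Therefore

$$\sum_j(u_j^\top v)^2\le2\sum_{i\in S}(\phi_i^\top v)^2,\qquad\sum_j(u_j^\top v)^2\le2\|v\|^2. \tag{6}$$

In particular, $\|\nabla^2Q\|$ is bounded by an absolute constant.

Lemma 1(a) and (5) give

$$\|\nabla^2\Psi(x)\|\le6K,\qquad\|\nabla\Psi(x)\|\le6K\|x\|,\qquad|\Psi(x)|\le3K\|x\|^2. \tag{7}$$

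These bounds hold for $\|x\|\le3R$, and for all $x$ in the sparse ensemble.

In the dense ensemble, $\psi$ has bounded third derivatives. For $v=(p,q)$ and $\|x\|\le3R$,

$$|\nabla^3\Psi(x)[v,v,v]|\le C\sum_{i\in\mathcal I}\|(\phi_i^\top p,\phi_i^\top q)\|^3\le C'\|v\|^3$$

with absolute constants $C,C'$. The derivatives of $\chi(\|x\|/R)$ of order $j$ are $\mathcal O(R^{-j})$, and $R^2\omega(\|x\|/R)$ is quadratic for $\|x\|\ge2R$. Since $R\ge1$, the product rule bounds the second and third derivatives of $G-Q$ on $\mathbb R^{2n}$ by absolute constants in this ensemble.

In the next two proofs, the constants in $\mathcal O(\cdot)$ do not depend on $\delta$.

### A.3 Proof of Lemma 3

By (6) and (7), $|x^\top\nabla(Q+\chi\Psi)(x)|\le C\|x\|^2$ everywhere, for an absolute constant $C$. For $\|x\|\ge2R$, the last term of $G$ contributes $C_3\|x\|^2$. Taking $C_3\ge C+1$ settles this range.

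Now let $R\le\|x\|\le2R$. Here $\chi=1$, and the last term of $G$ contributes a nonnegative amount. Split $y=y_1+y_2$ orthogonally, with $y_1$ in the range of $\Phi_{\mathcal I}$. By (R1),
$$\|Wy\|\le(1+2\delta)\|y_1\|+3\|y_2\|.$$
Put $Z^2=\sum_{i\in S}(\phi_i^\top z)^2$. Lemma 1(c), (5) and (6) give

$$\begin{aligned}x^\top\nabla G(x)\ge{}&(1+\kappa)\|y_1\|^2+(K+1)\|y_2\|^2+\|z\|^2-2\|z\|\|y_1\|-6\|z\|\|y_2\|\\&-4\lambda Z\|y\|+(K/2-8)Z^2-2K|S|-\mathcal O(K\delta)\|x\|^2.\end{aligned}$$

The cross terms satisfy

$$\begin{aligned}2\|z\|\|y_1\|&\le(1+\kappa/2)\|y_1\|^2+(1-\kappa/3)\|z\|^2,\\6\|z\|\|y_2\|&\le(\kappa/6)\|z\|^2+K\|y_2\|^2,\\4\lambda Z\|y\|&\le(\kappa/4)\|y\|^2+128Z^2.\end{aligned}$$

Since $K/2\ge136$, for small $\delta$ we obtain
$$x^\top\nabla G(x)\ge\kappa\|x\|^2/8-6KkT.$$
Finally, $6KkT=\kappa R^2/16$. ∎

### A.4 Proof of Lemma 4

Near $x$ we have $G=Q+\Psi$. The Hessian form in a direction $(p,q)$ is

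$$\mathcal Q(p,q)=(K+1+\kappa)\|p\|^2+\|q\|^2-2q^\top(W+\Theta)p-4(u_0^\top q)^2+\mathcal B(\Phi_{\mathcal I}^\top p,\Phi_{\mathcal I}^\top q).$$

Here $\mathcal B$ is the block-diagonal form whose blocks are the Hessians of the switches in $\mathcal I$. Its norm is at most $3K$. Let $\zeta'$ be supported on $E$ and $\zeta$ on $\mathcal I\setminus E$. No mixed derivative occurs in $\mathcal B(\zeta',\zeta)$, so Lemma 1(b) gives

$$\mathcal B(\zeta',\zeta)\le(-K+\delta)\|\zeta'\|^2. \tag{8}$$

Suppose the lemma fails, and let $j$ be the first index with $|E\cap S_j|<k/2$. Let $\zeta$ be the restriction of $\xi_j$ to $S_j\setminus E$, scaled to unit norm. Then $\xi_j^\top\zeta\ge\sqrt{1/2-\delta}$.

**Case $j=0$.** Take $p=0$ and $q=\Phi\zeta$. By (R1), $\Phi_{\mathcal I}^\top q$ is within $\delta$ of $\zeta$. Thus (8) gives $\mathcal Q(0,q)\le1-2+\mathcal O(K\delta)$.

**Case $j\ge1$.** Let $\zeta'$ be the restriction of $\xi_{j-1}$ to $E$, scaled to unit norm. Then $\xi_{j-1}^\top\zeta'\ge\sqrt{1/2}$. Take

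$$p=\Phi\zeta',\qquad q=Wp+\tfrac\lambda2\Phi\zeta.$$

By (R1), the following hold up to errors of norm $\mathcal O(\delta)$:

$$\|p\|^2=1,\quad\|q\|^2=1+\tfrac{\lambda^2}4,\quad q^\top Wp=1,\quad\Phi_{\mathcal I}^\top p=\zeta',\quad\Phi_{\mathcal I}^\top q=\tfrac\lambda2\zeta.$$

Since $\|\Xi\|^2\le2$, it follows that

$$q^\top\Theta p=\frac{\lambda^2}2\sum_{l=1}^T(\xi_l^\top\zeta)(\xi_{l-1}^\top\zeta')+\mathcal O(\delta).$$

We have $(\xi_l^\top\zeta)^2\le|S_l\cap S_j|/k$ and $(\xi_{l-1}^\top\zeta')^2\le|S_{l-1}\cap S_{j-1}|/k$. By (R2) and Cauchy–Schwarz, the terms with $l\ne j$ total at most $\delta$ in absolute value. Hence $q^\top\Theta p\ge\lambda^2/4-\mathcal O(\delta)$. With (8), this gives

$$\mathcal Q(p,q)\le(1+\kappa)+\Big(1+\frac{\lambda^2}4\Big)-2\Big(1+\frac{\lambda^2}4\Big)+\mathcal O(K\delta)=-\kappa+\mathcal O(K\delta).$$

In both cases $\|(p,q)\|^2\le3$. For small $\delta$, this contradicts $\nabla^2G(x)\succeq-\delta I$. ∎

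### A.5 Proof of Proposition 1

Take $\epsilon_1<\min\{\delta,\kappa/16\}$. Lemma 3 gives $\|x\|<R$, so Lemma 4 applies. Since $\|\hat z\|\le2R$, the counting argument after (5) gives $|\widehat E|\le32R^2\le s$.

Every $i\in E\setminus\widehat E$ satisfies $|\phi_i^\top(z-\hat z)|\ge1/2$. By (5), $|E\setminus\widehat E|\le8\epsilon_1^2R^2$, which is less than $kT/10$ for small $\epsilon_1$.

Suppose (4) fails. For each of the $T/2$ indices $j>T/2$, the set $S_j$ then contains at least $(1/2-1/4-\delta)k\ge k/5$ elements of $E\setminus\widehat E$ that belong to no other support. Thus $|E\setminus\widehat E|\ge kT/10$, a contradiction. ∎

## B Proofs Related to the Random Instances

### B.1 Proof of Lemma 2

We use [18, Theorem II.13]. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$.

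In both ensembles, $s\log(eM/s)$ is an arbitrarily small multiple of $\delta^2n$. In the dense case, $s=\mathcal O(T)$ and $C_1$ is large. In the sparse case, $s=\mathcal O(c_1n)$ and $c_1$ is small. In the sparse case we also choose $c_1$ so that $s\le n/16$ and $kT\le\delta n/4$.

**Choice of $\Phi$ in the dense ensemble.** Draw the columns independently from $\mathcal N(0,I/n)$. By a union bound, with probability $1-o(1)$ every $s$ columns have Gram matrix within $\delta/4$ of the identity. In particular, $\|\phi_i\|^2\le2$ for all $i$.

For a fixed projector $P$ of rank $T$, the variable $n\|P\phi_i\|^2$ is chi-squared with $T$ degrees of freedom. Hence
$$\Pr[\|P\phi_i\|^2>\eta/4]\le2^{T/2}e^{-5T/2}\le e^{-2T}.$$
By Chernoff's bound, more than $2Me^{-2T}$ columns have this property with probability at most $\exp(-e^T/3)$.

The rank-$T$ projectors have an $(\eta/8)$-net in spectral norm of size at most $(48/\eta)^{nT}$. Passing to the net changes $\|P\phi_i\|^2$ by at most $\eta/4$. A union bound over the net gives the asserted property for rank $T$, and hence for smaller ranks, with probability $1-o(1)$. Fix a matrix $\Phi$ with both properties.

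**Condition (R1).** Let the columns of $U$ be an orthonormal basis for the range of $\Phi_{\mathcal I}$. The cited bound gives
$$\|U^\top W^\top WU-I\|\le\delta/4,\qquad\|U^\top WU\|\le\delta/4,$$
except with probability $e^{-\Omega(\delta^2n)}$. Together with $\|\Phi_{\mathcal I}^\top\Phi_{\mathcal I}-I\|\le\delta/4$, these imply the Gram condition. Take a union bound over all $|\mathcal I|=s$. The cited bound also gives $\|W\|\le3$ with probability $1-o(1)$.

**Condition (R2).** Dense keys are distinct with probability $1-o(1)$. For sparse keys, $|S_j|$ is binomial with mean $k$. Given $S_j$ with $|S_j|\le2k$, the sum $\sum_{l\ne j}|S_l\cap S_j|$ is binomial with mean at most $2kT\rho\le\delta k/2$. Chernoff's bound gives total failure probability $\mathcal O(T)e^{-\Omega(k)}=o(1)$. ∎

### B.2 Proof of Proposition 2

Fix the algorithm's random seed and put $B=W+\Theta$. A query to $Q$ can be answered from one product with $B$ and one with $B^\top$.

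By Gram–Schmidt, we may assume that the algorithm asks for $Bv_t$ at odd times and for $B^\top v_t$ at even times, for $t\le2r$. The odd vectors form an orthonormal family, and so do the even ones.

**Step 1: Fresh noise.** As in [9], we may replace the answers by

$$w_t=\nu_t+\Theta v_t\quad(t\text{ odd}),\qquad w_t=\nu_t+\Theta^\top v_t\quad(t\text{ even}), \tag{9}$$

where the $\nu_t\sim\mathcal N(0,I/n)$ are independent.

To see this, let $\Pi$ and $\Pi'$ project onto the spans of the earlier even and odd vectors. By induction on Gaussian conditioning, given the keys and the history, $(I-\Pi)W(I-\Pi')$ is distributed as the same compression of a fresh copy of $W$. At an odd time, $\Pi Bv_t$ is already known, and $(I-\Pi)Bv_t$ has the conditional law of $(I-\Pi)w_t$. Even times are symmetric. So an algorithm receiving (9) can reproduce the joint law of the keys and the original output.

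**Step 2: The first hit.** Set $u_{T+1}=0$ and
$$\pi_j(t)=\sum_{l\le t}(u_j^\top v_l)^2.$$
If $P_t$ projects onto the span of $v_1,\dots,v_t$, then $\pi_j(t)\le2\|P_tu_j\|^2$.

For $1\le j\le T$ and $1\le t\le\min\{j,2r+1\}$, define

$$\mathcal H_{j,t}=\begin{cases}\{\pi_j(t)>\eta\},&t\le2r,\\\{|\widehat E\cap S_j|\ge k/4\},&t=2r+1,\end{cases}\qquad\mathcal G_{j,t}=\bigcap_{|l-j|\le1}\{\pi_l(t-1)\le\eta\}.$$

If (4) holds, some $\mathcal H_{j,t}$ occurs. Choose one with $t$ minimal. Then $\mathcal G_{j,t}$ also occurs: this is trivial for $t=1$, and otherwise it follows from minimality because $t-1\le j-1$. It therefore suffices to show

$$\Pr[\mathcal H_{j,t}\cap\mathcal G_{j,t}]=o(T^{-2}). \tag{10}$$

Fix $j$ and $t$, and drop these subscripts from the events. Condition on all keys except $\xi_j$, and write $u=u_j$. Both events depend only on $\xi_j$ and $w_1,\dots,w_{t-1}$. The terms of $w_l$ that contain $u$ are

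$$e_l=\lambda(u_{j\mp1}^\top v_l)\,u+\lambda(u^\top v_l)\,u_{j\pm1}, \tag{11}$$

with the upper signs for odd $l$. All sums over $l$ below run over $l<t$.

**Step 3: The dense ensemble.** Let $\mathbb Q$ be the law obtained by deleting the terms (11) from the answers. Under $\mathbb Q$, the key $\xi_j$ is uniform and independent of the answers. Lemma 2 gives, for large $r$,
$$\mathbb Q[\mathcal H]\le\max\{2e^{-2T},s/M\}=2e^{-2T}.$$

In terms of the noise under $\mathbb Q$, the likelihood ratio of the true law is

$$\mathcal L=\exp\sum_l\Big(ne_l^\top\nu_l-\frac n2\|e_l\|^2\Big).$$

Each $e_l$ is determined by $u$ and the earlier answers. Successive Gaussian integration therefore gives
$$\mathbb E_{\mathbb Q}\Big[\mathcal L^2\exp\Big(-n\sum_l\|e_l\|^2\Big)\Big]=1.$$

Since all $\|u_l\|^2\le2$, on $\mathcal G$ we have $n\sum_l\|e_l\|^2\le12\lambda^2n\eta\le T$. By Cauchy–Schwarz,

$$\Pr[\mathcal H\cap\mathcal G]\le\big(\mathbb E_{\mathbb Q}[\mathcal L^2\mathbf 1_{\mathcal G}]\;\mathbb Q[\mathcal H]\big)^{1/2}\le\sqrt2\,e^{-T/2}.$$

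This proves (10) in the dense ensemble.

**Step 4: The sparse ensemble.** Sparse keys have heavier tails, so we treat the two terms of (11) separately.

*Rounding the second term.* Round $u^\top v_l$ in the second term to the nearest multiple $\theta_l$ of $n^{-4}$. Every key has norm at most $\sqrt n$, so each conditional mean moves by at most $n^{-7/2}$. The joint law of $u$ and the answers therefore changes by at most $Tn^{-3}\le n^{-2}$ in total variation. We work with the rounded process from now on. There are at most $n^{5T}$ possible sequences $\theta=(\theta_l)$.

*Bounding the first term.* Put

$$a_l=\lambda u_{j\mp1}^\top v_l,\qquad\Gamma=\sum_la_l^2,\qquad Y=\sum_la_l(\nu_l+a_lu)=\Gamma u+\sum_la_l\nu_l.$$

On $\mathcal G$ we have $\Gamma\le2\lambda^2\eta$. Using $\eta\le\rho$ and $\|u\|\le\rho^{-1/2}$, this gives
$$\|\Gamma u\|_\infty\le\frac{\sqrt k}{2n},\qquad\|\Gamma u\|\le\frac{\sqrt\eta}{16}.$$

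For a fixed unit vector $v$ and $\varsigma>0$, the exponential martingale inequality gives

$$\Pr\Big[\mathcal G,\ v^\top\sum_la_l\nu_l>\varsigma\Big]\le\exp\Big(-\frac{n\varsigma^2}{4\lambda^2\eta}\Big).$$

Apply this to the $2n$ signed coordinate vectors with $\varsigma=\sqrt k/(2n)$. Apply it also to a $\frac12$-net of the sphere, of size at most $5^n$, with $\varsigma=\sqrt\eta/32$. For the event

$$\mathcal K=\{\|Y\|_\infty\le\sqrt k/n,\ \ \|Y\|\le\sqrt\eta/8\},$$

we obtain $\Pr[\mathcal G\setminus\mathcal K]\le2n^{-624}+5^ne^{-2n}\le n^{-2}$ for large $n$.

*Fixing the rounded values.* For each deterministic sequence $\theta$, run the algorithm with the same $u$ and noise, but with $\theta_l$ in place of $u^\top v_l$ in the second term of (11). Write $\Pr_\theta$ for probabilities of events in this run. Every realization of the rounded process coincides with one of these runs. Hence

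$$\Pr[\mathcal H\cap\mathcal K]\le\sum_\theta\Pr\nolimits_\theta[\mathcal H\cap\mathcal K].$$

In the run with fixed $\theta$, observing $w_l$ is equivalent to observing $\nu_l+a_lu$, and $a_l$ is determined by the earlier answers. So $Y$ and $\Gamma$ are observed. The posterior of $u$ is its prior multiplied by a factor proportional to

$$\exp\big(nY^\top u-n\Gamma\|u\|^2/2\big).$$

This is a product measure. On $\mathcal K$ we have $n|Y_i|/\sqrt k\le1$. Since $\rho\le1/5$, coordinate $i$ is nonzero with posterior probability at most $\rho\cosh(1)/(1-\rho)\le2\rho$. Its posterior mean has absolute value at most

$$\frac{\rho\,\sinh(n|Y_i|/\sqrt k)}{(1-\rho)\sqrt k}\le2|Y_i|.$$

Thus the posterior mean $\bar u$ has norm at most $\sqrt\eta/4$. Both $P_t$ (for $t\le2r$) and $\widehat E$ (for $t=2r+1$) are determined by the observed answers. There are two cases.

- If $t\le2r$, then $\mathcal H$ implies $\|P_t(u-\bar u)\|>0.45\sqrt\eta$. Hoeffding's inequality bounds the posterior probability of $v^\top(u-\bar u)>\varsigma$ by $e^{-k\varsigma^2/2}$ for each unit $v$. A $\frac12$-net in the range of $P_t$ then bounds the posterior probability of $\mathcal H$ by $5^Te^{-k\eta/40}$.
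- If $t=2r+1$, the posterior mean of $|\widehat E\cap S_j|$ is at most $2\rho s\le k/8$. Chernoff's inequality bounds the posterior probability of $\mathcal H$ by $e^{-k/24}$.

Finally,
$$k\ge k\eta=\frac{k^2}{n\log n}\ge\frac{c_1^2C_2}4\,T\log n.$$
For large $C_2$, the sum over the at most $n^{5T}$ sequences is at most $n^{-2}$. Adding the three errors gives $\Pr[\mathcal H\cap\mathcal G]\le3n^{-2}$ in the original process, which proves (10). ∎

## C Proofs of the Lower Bounds

Let $L\ge1$ be a large absolute constant, and set

$$F(x)=\frac{G(Rx)}{LR^2},\qquad\epsilon_0=\frac{\epsilon_1}{3L}.$$

Consider a regular instance. For large $L$, the gradient of $F$ is $1$-Lipschitz by Section A.2. Also $F(0)=0$ and $\nabla F(0)=0$. Lemma 3 gives

$$x^\top\nabla F(x)\ge\frac\kappa{16L}\|x\|^2\qquad\text{for }\|x\|\ge1. \tag{12}$$

So $F$ attains its minimum in the unit ball, and its initial gap is at most $1/2$.

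Suppose an algorithm $3\epsilon_0$-solves all regular instances with $r$ queries to $Q$. Run it on a random instance, stopping after $r$ queries, and multiply its output by $R$. Form the set $\widehat E$ of Proposition 1, replacing it by the empty set if it has more than $s$ elements.

By Lemma 2 and Proposition 1, (4) holds with probability at least $1/2-o(1)$. This contradicts Proposition 2. We conclude:

$$\text{for large }r,\text{ no algorithm }3\epsilon_0\text{-solves the regular instances with }r\text{ queries.} \tag{13}$$

Adding variables on which the objective does not depend preserves (13). It remains to split $F$ into $f$ and $h$. In each splitting below, a query to $f$ can be answered with one query to $Q$.

### C.1 Proof of Theorem 1

Use the dense ensemble. By Section A.2, we may assume that the Hessians of $Q$ and $G-Q$ have norm at most $L/2$. Put

$$f(x)=\frac{Q(Rx)}{LR^2}-\frac14\|x\|^2,\qquad h(x)=\frac{(G-Q)(Rx)}{LR^2}+\frac14\|x\|^2.$$

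Then $f$ is quadratic and Assumption 1 holds. The function $h$ does not depend on the hidden data, and $0\preceq\nabla^2h\preceq I$. Its Hessian has Lipschitz constant $\mathcal O(R)=\mathcal O(\sqrt r)$.

The dimension used is $2n=\mathcal O(r^2)$. So we may take $r$ to be a small constant multiple of $\min\{\Lambda^2,\sqrt d\}$, and (13) gives the lower bound.

For the upper bound we use [2, Theorem 3]. It assumes an $\ell$-Lipschitz gradient, a $\varrho$-Lipschitz Hessian and $\epsilon\le\ell^2/\varrho$. With initial gap at most $1$, perturbed gradient descent then finds, with probability at least $1/2$, a point satisfying
$$\|\nabla F\|\le\epsilon,\qquad\nabla^2F\succeq-\sqrt{\varrho\epsilon}\,I$$
in $\mathcal O(\ell\epsilon^{-2}\log^4(d\ell/\epsilon^2))$ queries. Apply this with $\ell=2$, $\varrho=2\Lambda$ and $\epsilon=\epsilon_0^2/(2\Lambda)$. ∎

### C.2 Proof of Corollary 1

Take $f$ and $h$ from Section C.1 in dimension $d-1$, with $\Lambda=d^{1/4}$. Consider

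$$\operatorname*{minimize}_{x,t}\ f(x)+\gamma t\quad\text{subject to}\quad g(x,t)\triangleq h(x)/\gamma-t\le0.$$

We have $f(0)=h(0)=0$ and $\nabla f(0)=\nabla h(0)=0$, and the optimal value is $\min F$. This gives Assumption 1 and the stated derivative bounds. Stationarity in $t$ forces the multiplier at every KKT point to equal $\gamma$.

Let $(x,t)$ be an $\epsilon_0$-SOSP with multiplier $\mu$. The $t$-component of the first-order condition gives $|\mu/\gamma-1|\le\epsilon_0$. Since $\|\nabla h(x)\|\le\|x\|$, the $x$-component gives
$$\|\nabla F(x)\|\le\epsilon_0(1+\|x\|).$$
As $2\epsilon_0<\kappa/(16L)$, inequality (12) forces $\|x\|<1$. Hence $\|\nabla F(x)\|\le2\epsilon_0$.

For any $p$, the vector $(p,\nabla h(x)^\top p/\gamma)$ is orthogonal to $\nabla g$ and has squared norm at most $2\|p\|^2$. Therefore

$$\nabla^2f+(\mu/\gamma)\nabla^2h(x)\succeq-2\epsilon_0I,\qquad\text{so}\qquad\nabla^2F(x)\succeq-3\epsilon_0I.$$

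Thus $x$ is a $3\epsilon_0$-SOSP of (2). Dropping the coordinate $t$ does not increase distances, so (13) applies. ∎

### C.3 Proof of Theorem 2

Use the sparse ensemble with $n=\lfloor N/(2J+2)\rfloor$. Let $r$ be a small constant multiple of $(n/\log^2n)^{1/3}$. The hinge satisfies

$$\begin{aligned}\sigma(t)&=\tfrac12(t-1)_+^2+\tfrac12(-t-1)_+^2,\\-\tau^2\sigma(t/\tau)&=\tfrac12(\tau-t)_+^2+\tfrac12(\tau+t)_+^2-t^2-\tau^2.\end{aligned}$$

Apply the first identity with $t=z_i$ and the second with $t=y_i+5\ell\tau z_i$. This gives

$$\Psi(x)=\tfrac12\|(A_0x-b_0)_+\|^2-Q_0(x).$$

Here $Q_0$ is a known quadratic with $\|\nabla^2Q_0\|\le4K$. The matrix $A_0$ has $(2J+2)n$ rows, each with at most two nonzeros, and $\|A_0\|^2\le6K$. Set

$$A=\frac{A_0}{\sqrt L},\qquad b=\frac{b_0}{R\sqrt L},\qquad f(x)=\frac{(Q-Q_0)(Rx)}{LR^2}+\frac{\omega(\|x\|)}L.$$

Then $F=f+\frac12\|(Ax-b)_+\|^2$. For large $L$, we have $\|A\|\le1$ and Assumption 1 holds.

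The Hessian in Definition 2 assigns the value $0$ or $1$ to each occurrence of $\sigma''(\pm1)$, as Section 4.1 allows. Add zero rows and unused variables to reach $m$ and $d$. The theorem now follows from (13). ∎
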